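# Wait-And-Search: The Time–Message Trade-Off of Logarithmic Set Cover Approximation in Quantum $KT_0$ Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Götte, Kolb, Scheideler and Werthmann compute an $O(\log\Delta)$-approximate set cover in the $KT_0$ model with $\tilde O(N\sqrt\Delta)$ messages, where $N$ is the number of nodes and $\Delta$ bounds their degrees. We determine how far quantum communication can improve this bound. We work in the $KT_0$ quantum routing model, where a message may be sent through a superposition of ports. Let the approximation ratio $\alpha$ be polylogarithmic and at least a sufficiently large multiple of $\log\Delta$. For every number of rounds $T$ between $\operatorname{polylog}N$ and $\Delta/\alpha$, the optimal number of messages is
$$\tilde\Theta\Big(N\Big(\frac{\sqrt\Delta}{T}+\Big(\frac\Delta T\Big)^{1/3}\Big)\Big).$$
Thus, in polylogarithmic time the classical algorithm is optimal up to polylogarithmic factors even among quantum algorithms. On the other hand, $\tilde O(N)$ messages are achievable, and this takes $\tilde\Theta(\Delta)$ rounds. If every element must also learn which port leads to a chosen set, the bound becomes $\tilde\Theta(N(\sqrt\Delta/T+\Delta^{1/4}))$. The lower bounds allow messages of any size and prior entanglement. All results extend to DominatingSet.

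## 1 Introduction

An instance of SetCover consists of $n$ elements and $m$ sets of elements. The task is to select few sets whose union contains every element. We write $\mathrm{OPT}$ for the size of a smallest cover. The special case DominatingSet, in which the sets are the closed neighborhoods of a graph, models the selection of coordinators in a network.

In the distributed version, sets and elements are the $N=n+m$ nodes of a bipartite network of maximum degree at most $\Delta$, and each set is linked to its elements. An $O(\log\Delta)$-approximation can be found in polylogarithmic time by communicating over all edges [15, 16]. Götte et al. [7] showed that $\tilde O(N\sqrt\Delta)$ messages suffice, even in the $KT_0$ model, where a node does not initially know who is behind its ports. (The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $N$.) Their accompanying lower bound concerns constant ratios, so it does not apply at the ratio of their algorithm.

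The expensive part of their algorithm is a search problem. Either a chosen set has to find its few uncovered elements, or an element has to find a chosen set among its many ports. Quantum communication speeds up such searches. In the *quantum routing model* of Dufoulon, Magniez and Pandurangan [4], it reduces the cost of leader election and spanning trees from the number of edges to almost the number of nodes [5]. This leads to our first question:

> (Q.1) *How far below $N\sqrt\Delta$ can quantum communication push the message complexity of SetCover?*

Quantum search needs many consecutive queries, whereas the algorithm of [7] is very fast. So we also ask:

> (Q.2) *How much time does such a saving cost?*

We answer both questions up to polylogarithmic factors. For $1\le T\le\Delta$, we give an algorithm with expected ratio $O(\log\Delta)$ that takes $\tilde O(T)$ rounds and sends $\tilde O(N(\sqrt\Delta/T+(\Delta/T)^{1/3}))$ messages (Theorem 1). Conversely, if $\Delta/\alpha$ exceeds a constant and $T\le\Delta/\alpha$, then every $T$-round $\alpha$-approximation needs
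$$\Omega\Big(N\Big(\frac{\sqrt{\Delta/\alpha}}{T}+\Big(\frac{\Delta}{\alpha T}\Big)^{1/3}\Big)\Big)$$
messages (Theorem 2).

We also treat *witnessed* covers, in which every element must name a port that leads to a chosen set. The algorithm of [7] provides this information as a by-product. For quantum algorithms it has a polynomial price. The table shows the number of messages at ratio $O(\log\Delta)$, with polylogarithmic factors omitted in all rows.

| Rounds | $1$ | $\Delta^{1/4}$ | $\Delta^{1/2}$ | $\Delta$ |
|---|---|---|---|---|
| Cover | $N\Delta^{1/2}$ | $N\Delta^{1/4}$ | $N\Delta^{1/6}$ | $N$ |
| Witnessed cover | $N\Delta^{1/2}$ | $N\Delta^{1/4}$ | $N\Delta^{1/4}$ | $N\Delta^{1/4}$ |

Our main technical contribution is the lower bound. In our instances, an element is covered cheaply by one edge that is hidden from both of its endpoints. At the element it is one of $f$ ports. At the large sets, one port in $h$ is of this kind, where $fh\approx\Delta/\alpha$. The algorithm has to notice if one such edge is missing. We show that this costs $f/T$ messages per element from the element side, and $h/T+\sqrt h$ from the set side, and that combining the two sides does not help. The term $\sqrt h$ does not decrease with time, and this causes the change of slope at $T=\Delta^{1/4}$.

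The matching algorithm cannot afford to let each element search its own ports. It therefore joins the elements into shallow trees that search together, and it uses sampling to keep the number of successful searches small.

Section 2 lists the tools we use. Section 3 defines the model and gives the algorithm, and Section 4 proves the lower bounds.

### 1.1 Related Work

The lower bound in [7] is derived from the query bounds of Indyk et al. [12]. For optimum $k$, these are $\tilde\Omega(mn/k)$ at ratios up to $1.01$ and, for small $k$, $\tilde\Omega(m(n/k)^{1/(2\alpha)})$ at ratio $\alpha$. Dufoulon et al. [6] prove that a $(5/4-\varepsilon)$-approximation of DominatingSet needs $\Omega(N^2)$ messages in $KT_0$. These bounds are classical, and they give nothing polynomially superlinear at logarithmic ratios. Indyk et al. also show that verifying a given cover is hard, by swapping elements between sets and omitting one swap. Our instances use this idea, which is a form of edge crossing [2, 6]. Ji, Pai and Pemmaraju [14] study a different energy measure for DominatingSet, the number of awake rounds.

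Distributed Grover search was introduced by Le Gall and Magniez [17] and adapted to message complexity in [4]. Nearly tight quantum message bounds for leader election, broadcast, MST and BFS appear in [5], where clusters search jointly by quantum walks. That paper conjectures that these problems cannot be solved with optimal time and optimal messages simultaneously. We prove such a statement for SetCover, but we do not settle it for their problems. We are not aware of earlier quantum message bounds for covering problems.

The lower bounds of [5] and of Robinson and Tan [19] simulate messages by quantum queries. We do the same while keeping track of the rounds. We then use Ambainis's adversary method [1] in the parallel form of Jeffery, Magniez and de Wolf [13], extended to count the expected number of queries. Parallel search was analyzed by Zalka [20] and by Grover and Radhakrishnan [9]. The closest query result is the parallel lower bound for AND–OR formulas of Carolan, Gilani and Vempati [3], which corresponds to the element side of our instances.

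## 2 Preliminaries

An event holds *with high probability* (w.h.p.) if it fails with probability at most $N^{-c}$, where the constant $c$ can be made as large as we like. We use three known results.

**Lemma 1 (Chernoff Bound).** *Let $X$ be a sum of independent $0/1$ variables. If $\mathbf E[X]\ge\mu$, then $\Pr[X\le\mu/2]\le\exp(-\mu/8)$. If $\mathbf E[X]\le\mu$, then $\Pr[X\ge2\mu]\le\exp(-\mu/3)$.*

**Lemma 2 (Nested search [8, 11]).** *A quantum algorithm can decide whether a $g\times w$ bit matrix $z$ has an all-zero row, with error at most $\delta\le1/3$, using $O(\sqrt{gw}\log(1/\delta))$ queries $|i,j,b\rangle\mapsto|i,j,b\oplus z_{ij}\rangle$.*

**Lemma 3 (Luby [18]).** *In a graph with at most $N$ vertices, repeat the following. Give the remaining vertices fresh random $\Theta(\log N)$-bit priorities, select the local minima, and delete them and their neighbors. After $O(\log N)$ iterations, the selected vertices form a maximal independent set w.h.p.*

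## 3 A Low-Message Quantum Algorithm

We use the quantum routing model [4, 5] in the following form.

1. The network is the bipartite graph $G$ of sets and elements. Its degrees are at most $\Delta$, where $2\le\Delta\le N$, and every element lies in some set. A node knows $N$, $\Delta$, the time parameter $T$, its own type, and its numbered ports. It does not know where its ports lead.
2. Each port has a register whose basis states are "empty" and the strings of $O(\log N)$ bits. In a round, every node applies a quantum operation to its memory and its port registers. Then the two registers of every edge are exchanged. (In [4, 5], a port has separate registers for sending and receiving. The two descriptions differ only by local swaps.)
3. All nodes start together. After the last round, each set outputs whether it belongs to the solution $C$. For a witnessed cover, each element also outputs a port that leads to a set in $C$.

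A round is charged the largest number of non-empty port registers in any basis state of the current superposition. The sum over all rounds is the number of messages. It is a random variable that depends on coin flips and measurement outcomes.

**Theorem 1.** *For every $1\le T\le\Delta$, there is an $\tilde O(T)$-round algorithm that outputs a cover w.h.p., has expected approximation ratio $O(\log\Delta)$, and sends*
$$\tilde O\big(N\big(\sqrt\Delta/T+(\Delta/T)^{1/3}\big)\big)$$
*messages, both w.h.p. and in expectation. A witnessed cover with the same guarantees can be computed with $\tilde O(N(\sqrt\Delta/T+\Delta^{1/4}))$ messages. Neither algorithm needs shared randomness or prior entanglement.*

We round $T$ down to a power of two. Let $L=\lceil\log_2\Delta\rceil$, and let $\lambda$ be a sufficiently large multiple of $\log N$. The algorithm carries out the following classical process, which is a variant of those in [7, 10, 15].

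There are *phases* $r=2^L,2^{L-1},\dots,1$. At the start of a phase, every set outside $C$ becomes a *candidate*. A phase consists of *steps* $j=0,\dots,L$, and each step has four parts.

1. Every element becomes *active* for this step, independently with probability $q_r=\min\{1,\lambda/r\}$.
2. Every active element that is still uncovered sends a *ping* to all its sets.
3. A candidate that receives fewer than $q_rr/2$ pings stops being a candidate for the rest of the phase.
4. Every remaining candidate joins $C$, independently with probability $2^{j-L}$. A set that joins stops being a candidate.

The difficulty lies in part 2, since an active element has to know whether it is covered. As in [7], we use two stages. They are separated by a power of two $F\le2^L$ that we choose later.

- In the **first stage** ($r\ge F$), each joining set searches for its newly covered elements and notifies them.
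- In the **second stage** ($r<F$), sets join silently. The active elements form groups, and each group searches for its uncovered members.

### 3.1 Analysis

We begin with the classical process. Its analysis follows known lines, and we include it to obtain the exact properties that we need. The *span* of a set is its current number of uncovered elements.

**Lemma 4.** *The process satisfies $\mathbf E[|C|]=O(\log\Delta)\cdot\mathrm{OPT}$. Moreover, the following hold w.h.p.*

- *(a) All spans are less than $2r$ during phase $r$ and less than $r$ at its end. In particular, the final $C$ is a cover.*
- *(b) Each set receives at most $4\lambda$ pings per step.*
- *(c) At most $8\lambda n/r$ sets join in phase $r$.*

*Proof.* W.h.p., in every step, all candidates of span at least $r$ pass the test in part 3, and all candidates of span at most $r/4$ fail it. This is immediate if $q_r=1$. Otherwise the threshold is $\lambda/2$, while the expected numbers of pings are at least $\lambda$ and at most $\lambda/4$, respectively, so Lemma 1 applies.

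A set with span at least $r$ at the end of phase $r$ would have passed all tests. It would then have joined by step $L$, which is a contradiction. Since the initial spans are at most $2^L$, this proves (a). A set of span less than $2r$ expects at most $2\lambda$ pings, so (b) follows from Lemma 1.

For an element $e$, let $r_e$ be the phase in which it is first covered. Let $\mu_e$ be the number of its sets that join in the step in which this happens. If $e$ is never covered, put $\mu_e=0$ and $r_e=\infty$.

Fix $e$ and a phase $r$. Let $I_j$ indicate that $e$ is uncovered at the start of step $j$. Let $z_j$ be $2^{j-L}$ times the number of candidates that contain $e$ after part 3 of that step. Within a phase, candidates only disappear, so
$$z_0\le1\qquad\text{and}\qquad z_j\le2z_{j-1}.$$
Given the past, the number of joining sets that contain $e$ is binomial with mean $z_j$. It is zero with probability at most $\exp(-z_j)$.

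If $I_j=1$ and $z_j>\lambda$, then $e$ survived a step with $z_{j-1}>\lambda/2$. This has probability at most $\exp(-\lambda/2)$. Together with Lemma 1, this shows that $\mu_e\le2\lambda$ for all $e$ w.h.p. Each joining set has span more than $r/4$, so the number of sets that join in phase $r$ is at most
$$\frac4r\sum_{e:\,r_e=r}\mu_e. \tag{1}$$
This proves (c).

For the approximation ratio, note that $z_0\le2(1-\exp(-z_0))$. For $j\ge1$, the inequality $z\exp(-z)\le1-\exp(-z)$ gives
$$\mathbf E[I_jz_j]\le2\,\mathbf E[I_{j-1}z_{j-1}\exp(-z_{j-1})]\le2\,\mathbf E[I_{j-1}(1-\exp(-z_{j-1}))].$$
Therefore
$$\mathbf E[\mu_e\mathbf 1_{r_e=r}]=\sum_j\mathbf E[I_jz_j]\le4\sum_j\mathbf E[I_j(1-\exp(-z_j))]\le4\Pr[r_e=r].$$
Summing (1) over the phases gives $\mathbf E[|C|]\le16\,\mathbf E[\sum_e1/r_e]+1$, where the last term accounts for the failure event. By (a), each set of an optimal cover has fewer than $2r$ elements with $r_e=r$. Hence $\sum_e1/r_e\le2(L+1)\mathrm{OPT}$ w.h.p. This sum never exceeds $n$, so the bound on the expectation follows. ∎

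Both stages use the same search routine. A *search tree* is a rooted tree of depth $O(\log N)$ whose vertices are hosted by nodes of $G$. Adjacent vertices have equal or adjacent hosts. Some $s$ of the vertices are *terminals*, numbered $1,\dots,s$ in preorder. Each vertex knows $s$, the range of numbers in its subtree, and the ranges of its children.

Every node of $G$ holds a classical *status bit*, which does not change during a search. Each terminal has a list of at most $w$ ports of its host. The terminal is *marked* if all nodes behind these ports have status $0$.

**Lemma 5.** *Let $g\le N^2$ be a power of two, and suppose that $k$ terminals are marked, where $k$ need not be known. W.h.p., every terminal can learn whether it is marked in $\tilde O(\sqrt{gw})$ rounds with*
$$\tilde O\big(s\sqrt{w/g}+\sqrt{(k+1)sw}\big)$$
*messages. Several trees can be processed simultaneously if each edge of $G$ occurs in at most one list and carries $O(\log N)$ tree edges, which its endpoints can tell apart.*

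*Proof.* We first show how to test whether an interval $J$ of terminals contains a marked one. Its *leader* is the lowest common ancestor of its terminals, and a vertex recognizes this role from the ranges it knows. The leader runs the algorithm of Lemma 2 on the $|J|\times w$ matrix of status bits, with short lists padded by zeros.

To answer a query, the register $|i,j,b\rangle$ travels as a single packet down the tree to terminal $i$ and then through the $j$-th port on its list. The neighbor adds its status bit to $b$, and the packet returns along the same route. The neighbor needs no preparation, because every node treats all such requests in this way. Packets wait at the terminal so that all routes take the same time.

Each hop is a reversible operation controlled by the address $(i,j)$ and by fixed classical data. It leaves no record of the route. The trip therefore implements the query on superpositions. At any time, at most one message of this test is in transit in any basis state. So the test takes $\tilde O(\sqrt{|J|w})$ rounds and messages.

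Now cut the terminals into consecutive intervals of length $g$, the last one possibly shorter, and test them in parallel. This costs $\tilde O(s\sqrt{w/g}+\sqrt{sw})$ messages. Continue with the aligned intervals of lengths $g/2,g/4,\dots,1$, but test an interval only if the interval containing it on the previous level tested positive. The old leader tells the new leaders to do so with $O(\log N)$ messages. On each of these levels, at most $2k$ disjoint intervals are tested. By Cauchy–Schwarz, they cost $\tilde O(\sqrt{ksw})$ messages. A terminal is marked exactly if its singleton interval is tested with a positive result.

Finally, consider congestion. A packet of $J$ uses the edge above a vertex $v$ only if $J$ has terminals both inside and outside the subtree of $v$. The numbers in this subtree form an interval, so this holds for at most two intervals on each level. Thus $O(\log N)$ fixed time slots per edge of $G$ keep all packets apart. ∎

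In the next two uses of this routine, a set has status $1$ if it has joined $C$.

**Lemma 6.** *W.h.p., an element $e$ can decide whether it is covered, and if so find a port leading to $C$, in $\tilde O(T)$ rounds with $\tilde O(\deg(e)/T+\sqrt{\deg(e)})$ messages. All elements can do this simultaneously.*

*Proof.* The element splits its ports into blocks of size $T^2$ and at most one smaller block. It applies Lemma 5 to each block, viewed as a tree with a single terminal and $g=1$. It is uncovered exactly if all blocks are marked. Otherwise, it performs a binary search in one unmarked block, using $O(\log\Delta)$ further tests. ∎

The term $\sqrt{\deg(e)}$ is too expensive when $T$ is large. We avoid it by forming groups.

**Lemma 7.** *Let $f\le\Delta$ be a power of two, and let $Z$ be a set of elements of degree at least $f$, each of which knows that it belongs to $Z$. W.h.p., one can partition $Z$ into the terminal sets of at most $m/f$ search trees in $\tilde O(1)$ rounds with $\tilde O(N)$ classical messages. Each edge of $G$ carries at most $1+\log_2f$ tree edges.*

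*Proof.* Put $Z_0=Z$. On level $i=0,\dots,\log_2f$, each element of $Z_i$ *claims* the sets behind its first $2^i$ ports. Two elements conflict if they claim a common set. Let $Z_{i+1}$ be a maximal independent set of this conflict graph. Its members claim disjoint collections of sets, so $|Z_{i+1}|\le m/2^i$.

We compute $Z_{i+1}$ by Lemma 3. In each iteration, the remaining elements send their priorities to their claimed sets, and each set returns the smallest priority it has received. The winners inform their claimed sets, which in turn inform the other claimants. An iteration takes $O(1)$ rounds and $O(2^i|Z_i|)=O(N)$ messages.

Each $e\in Z_i\setminus Z_{i+1}$ picks a claimed set $S$ that is also claimed by some $e'\in Z_{i+1}$. The parent of $e$ is a tree vertex $(S,i)$ hosted by $S$, and the parent of $(S,i)$ is $e'$. Here $e'$ is determined by $S$ and $i$. The roots are the members of the last independent set, so there are at most $m/f$ of them. The depth is at most $2(1+\log_2f)$, and each edge of $G$ is used at most once per level. One convergecast and one broadcast in each tree provide the numbering. ∎

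We can now bound the cost of the two stages.

**Lemma 8.** *W.h.p., the first stage can be carried out in $\tilde O(T)$ rounds with $\tilde O\big(N\big(1+\frac{\Delta}{FT}+\sqrt{\Delta/F}\big)\big)$ messages. Afterwards, every element knows whether it is covered, and every covered element knows a port leading to $C$.*

*Proof.* We maintain the last statement after every step. An element has status $1$ if it was covered in an earlier step. A set that joins in phase $r$ builds an internal search tree with one terminal for each of its ports. It applies Lemma 5 with $s\le\Delta$, $w=1$ and $g=T^2$, and then notifies the elements behind the marked ports.

By Lemma 4(a), we have $k<2r$, so this costs $\tilde O(\Delta/T+\sqrt{r\Delta})$ messages. By Lemma 4(c), only $\tilde O(n/r)$ sets do so in phase $r$. The pings cost $\tilde O(m)$ messages by Lemma 4(b). Since $r\ge F$ and there are $O(\log^2\Delta)$ steps, the bounds follow. ∎

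Let $R$ be the set of elements that are uncovered after the first stage. By Lemma 4(a),
$$\sum_{e\in R}\deg(e)\le mF. \tag{2}$$

**Lemma 9.** *W.h.p., the second stage can be carried out in $\tilde O(T)$ rounds with $\tilde O(N(1+F/T))$ messages.*

*Proof.* Fix a step. It suffices to tell every active element of $R$ whether it is covered. For each power of two $f\le\Delta$ in turn, let $Z$ consist of the active elements of $R$ with degree in $[f,2f)$. By (2), we have $|Z|f\le mF$.

If $f\ge T^2$, every element of $Z$ uses Lemma 6. Since $\sqrt f\le f/T$, this costs $\tilde O(|Z|f/T)=\tilde O(mF/T)$ messages.

If $f<T^2$, we build $t\le m/f$ trees by Lemma 7. The list of a terminal consists of all its ports, so it is marked exactly if it is uncovered. We apply Lemma 5 with $w=2f$ and $g=T^2/f$, which takes $\tilde O(T)$ rounds.

Let $k$ be the total number of marked terminals. Each of them sends at least $f$ pings in this step, so $kf\le4\lambda m$ by Lemma 4(b). Summing over the trees with Cauchy–Schwarz, the number of messages is
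$$\tilde O\Big(\frac{|Z|f}{T}+\sqrt{(k+t)f\,|Z|}\Big)=\tilde O\Big(\frac{mF}{T}+\sqrt{mn}\Big).$$
Building the trees and sending the pings adds $\tilde O(N)$ messages. ∎

*Proof of Theorem 1.* Unless a subroutine fails, the algorithm executes the classical process exactly. It then sends
$$\tilde O\Big(N\Big(1+\frac FT+\frac{\Delta}{FT}+\sqrt{\frac\Delta F}\Big)\Big)$$
messages w.h.p. Let $F$ be the smallest power of two that is at least $\max\{\sqrt\Delta,(\Delta T^2)^{1/3}\}$. Since $T\le\Delta$, we have $F\le2^L$, and each of the four terms is $O(\sqrt\Delta/T+(\Delta/T)^{1/3})$.

For a witnessed cover, let $F$ instead be the smallest power of two that is at least $\sqrt\Delta$. At the end, every element of $R$ applies Lemma 6 once. By (2) and Cauchy–Schwarz, this adds $\tilde O(mF/T+\sqrt{nmF})$ messages. The total is $\tilde O(N(\sqrt\Delta/T+\Delta^{1/4}))$.

All subroutines follow a fixed schedule. Even after a failure, the number of messages is therefore polynomial in $N$, and $|C|\le m$. So failures add only $O(1)$ to both expectations. ∎

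### 3.2 Extension to DominatingSet

Each vertex of the input graph simulates one element and one set, namely its closed neighborhood. The resulting instance has twice as many nodes and degree at most $\Delta+1$. Each physical edge carries two of its edges. Hence Theorem 1 also holds for DominatingSet. In the witnessed version, every vertex outside the solution names a port that leads into the solution.

## 4 Lower Bound

In this section, we give the algorithm more power.

1. Messages may have any size, and nodes may have unique identifiers. Nodes still do not know where their ports lead.
2. The nodes may share randomness and an entangled state, as long as these do not depend on how the ports are connected.
3. We count only the *expected* number of non-empty registers, summed over all rounds. This is at most the expectation of the cost defined in Section 3.

An *$\alpha$-approximation algorithm* outputs, on every input and with probability at least $2/3$, a feasible solution of size at most $\alpha\cdot\mathrm{OPT}$.

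**Theorem 2.** *There is a constant $c_0$ such that the following holds for all $\alpha\ge1$ and $c_0\alpha\le\Delta\le N$. Consider a $T$-round $\alpha$-approximation algorithm for SetCover or DominatingSet on connected $N$-node networks of degree at most $\Delta$. Suppose that it sends at most $M$ messages in expectation on each of them.*

- *(i) If $1\le T\le\Delta/\alpha$, then $M=\Omega\big(N\big(\sqrt{\Delta/\alpha}\,/\,T+(\Delta/(\alpha T))^{1/3}\big)\big)$.*
- *(ii) If the solution must be witnessed, then $M=\Omega\big(N\big(\sqrt{\Delta/\alpha}\,/\,T+(\Delta/\alpha)^{1/4}\big)\big)$ for every $T\ge1$.*

We first bound how quickly an algorithm can tell two networks apart. We then construct the networks to which we apply this bound.

### 4.1 Distinguishing Networks

Consider networks with the same nodes, ports and local inputs. Such a network $G$ is described by the involution $\sigma_G$ that maps each port to the port at the other end of its edge. Two networks *differ on* a set $P$ of ports if their involutions disagree on some port in $P$.

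Let $(G_1,G_2)$ be a random pair of such networks, and let $A$ be a set of outputs that is drawn together with the pair. An algorithm *separates* the pair if its output lies in $A$ with probability at least $0.65$ on $G_1$ and at most $0.01$ on $G_2$. Both probabilities include the choice of $(G_1,G_2,A)$.

**Lemma 10.** *Let $\beta,\gamma\ge0$. Suppose that for every set $P$ of ports and all non-negative functions $\varphi,\chi$,*
$$\mathbf E\big[\mathbf 1_{G_1,G_2\text{ differ on }P}\;\varphi(G_1)\chi(G_2)\big]\le\big(\beta\sqrt{|P|}+\gamma|P|\big)\sqrt{\mathbf E[\varphi(G_1)^2]\,\mathbf E[\chi(G_2)^2]}. \tag{3}$$
*If a $T$-round algorithm with at most $M$ expected messages separates the pair, then*
$$M=\Omega\big(\min\{1/(\beta^2T),\,1/\gamma\}\big),\qquad\text{where }1/0=\infty.$$

*Proof.* We purify the randomness and defer all measurements. The initial state and the local unitaries are then independent of the network. Only the exchange of registers depends on it.

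Name the ports by bit strings, and give each port an auxiliary address register that is initially zero. Define two unitaries.

- For every non-empty port $i$, the unitary $Q_G$ adds $\sigma_G(i)$ bitwise to the address of $i$.
- The unitary $V$ acts on those basis states in which empty ports have address zero and non-empty ports have distinct port names as addresses. It moves the message at each port $i$ with address $j$ to port $j$ and gives it address $i$. All other ports become empty with address zero. This is an involution on these basis states, and we let $V$ fix all others.

If all addresses are zero, then $Q_GVQ_G$ exchanges the registers of every edge and resets the addresses to zero. The unitary $V$ does not depend on $G$, and it preserves the number of non-empty registers. So the execution consists of $2T$ applications of $Q_G$ and of unitaries that do not depend on $G$. The expected numbers of non-empty registers at these applications sum to at most $2M$.

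Let $\psi_G$ be the current state on network $G$, and let
$$W=\mathbf E\big[\langle\psi_{G_1}|\psi_{G_2}\rangle\big].$$
Initially $W=1$. At the end, let $\Lambda$ project onto the outputs in $A$. Then $|\langle\psi_{G_1}|\psi_{G_2}\rangle|\le\|(I-\Lambda)\psi_{G_1}\|+\|\Lambda\psi_{G_2}\|$. By Jensen's inequality, the final value satisfies $|W|\le\sqrt{0.35}+\sqrt{0.01}<0.7$.

Only the applications of $Q_G$ change $W$. Consider one of them. Let $\Pi_P$ project onto the states in which exactly the ports in $P$ are non-empty. Every $Q_G$ commutes with every $\Pi_P$. Moreover, $Q_{G_1}\Pi_P=Q_{G_2}\Pi_P$ unless the networks differ on $P$. So $W$ changes by at most
$$2\sum_P\mathbf E\big[\mathbf 1_{G_1,G_2\text{ differ on }P}\,\|\Pi_P\psi_{G_1}\|\,\|\Pi_P\psi_{G_2}\|\big].$$
For $i=1,2$, the values $p_i(P)=\mathbf E[\|\Pi_P\psi_{G_i}\|^2]$ form a probability distribution. Let $\mu_i=\sum_Pp_i(P)|P|$ and $\kappa(s)=\beta\sqrt s+\gamma s$. By (3) and the concavity of $\kappa$, the change is at most
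$$2\sum_P\kappa(|P|)\sqrt{p_1(P)p_2(P)}\le\sum_P\kappa(|P|)\big(p_1(P)+p_2(P)\big)\le\kappa(\mu_1)+\kappa(\mu_2).$$
Over the $2T$ applications, each $\mu_i$ sums to at most $2M$, and hence $\sqrt{\mu_i}$ sums to at most $2\sqrt{TM}$. Therefore $0.3\le4\beta\sqrt{TM}+4\gamma M$, which proves the lemma. ∎

### 4.2 The Hard Instances

Put $a=\lceil200\alpha\rceil$ and $B=\Delta/(6a)=\Theta(\Delta/\alpha)$. We choose $c_0$ so that $B\ge200^3$. The construction has two integer parameters
$$f,h\ge200\qquad\text{with}\qquad fh\le B.$$
Let $d=afh\le\Delta/6$. A *module* consists of the following parts.

1. There are $d$ *real elements* and $d$ *decoy sets*. They form $d/f$ disjoint copies of $K_{f,f}$, which we call *cells*. The edges of the cells are the *lower edges*.
2. There are $h$ *good sets* and $d$ *dummy elements*. They form one $K_{h,d}$, whose edges are the *upper edges*.
3. An *anchor set* contains all dummy elements of the module, and an *anchor element* lies in all its decoy sets.

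A module has $3d+h+2\le4d$ nodes. The *base graph* consists of $t=\lfloor N/(3d+h+2)\rfloor\ge1$ modules. The $i$-th anchor set also contains the $i$-th anchor element and, if it exists, the $(i+1)$-st. The fewer than $4d$ remaining nodes become elements that lie only in the first anchor set.

All degrees are at most $5d+2\le\Delta$. There are $\nu=td\ge N/8$ real elements and $\nu h$ upper edges. We fix identifiers and port numbers once and for all.

A *crossing* consists of a lower edge $\{e,D\}$ and an upper edge $\{z,S\}$, where $e$ is a real element and $z$ is a dummy element. It replaces these edges by $\{e,S\}$ and $\{z,D\}$, using the same four ports. The two edges may belong to different modules.

A *configuration* is a set of crossings in which the real elements are distinct, the upper edges are distinct, and the pairs $(z,D)$ are distinct. We identify a configuration with the network obtained by applying its crossings. This network is simple and bipartite, and it has the same ports as the base graph. It is also connected. Indeed, the edges at the anchors are untouched, every real element keeps a decoy neighbor, and every good set is adjacent to a real or dummy element.

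**Lemma 11.** *Suppose that a real element $e$ is not crossed in a configuration. Then each of its $f$ lower edges can be crossed with at least $\nu h/2$ upper edges to give a larger configuration.*

*Proof.* Fix a lower edge $\{e,D\}$. Fewer than $\nu$ upper edges are already in use. Fewer than $f$ dummy elements are already paired with $D$, and they exclude at most $fh\le\nu$ further upper edges. At least $\nu h-2\nu\ge\nu h/2$ remain. ∎

Call a configuration *full* if all $\nu$ real elements are crossed. Full configurations exist by Lemma 11.

Suppose that at most one real element is uncrossed. Then the good sets, the anchor sets and at most one decoy set form a cover. Together with the anchor elements, they form a dominating set. For both problems, therefore,
$$\mathrm{OPT}\le t(h+2)+1\le2th.$$
For a real element $e$, let $A_e$ be the set of outputs in which $|C|\le2\alpha th$ and $C$ contains a node of the cell of $e$. Every node lies in at most one cell. Since $2\alpha thf=2\alpha\nu/a\le\nu/100$, we obtain:
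$$\text{every output lies in }A_e\text{ for at most }\nu/100\text{ real elements }e. \tag{4}$$

### 4.3 Analysis

We use the following random experiment.

1. Draw a uniform full configuration $x$ and, independently, a uniform real element $e$.
2. Let $(\ell,u)$ be the crossing of $e$ in $x$, where $\ell$ is the lower edge and $u$ the upper edge. Remove this crossing to obtain $y$.
3. Draw a uniform full configuration $x'$ among those that contain $y$.

The configuration $y$ determines $e$. Given $y$, the configurations $x$ and $x'$ are independent and uniform among its at least $\nu fh/2$ full extensions. In particular, $(x',y)$ has the same distribution as $(x,y)$.

**Lemma 12.** *Every $\alpha$-approximation algorithm separates $(y,x)$. If its solution is witnessed, it also separates $(x,x')$.*

*Proof.* For the first pair, take $A=A_e$. In $y$, the element $e$ and all its neighbors lie in its cell. So every successful output on $y$ lies in $A_e$. On $x$, the output lies in $A_e$ with probability at most $0.01$, by (4) and because $e$ is independent of $x$.

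For the second pair, let $A$ be the set of outputs in which $e$ names its port of $\ell$. On $x$, this is the only port of $e$ that leaves its cell. So a successful output that is not in $A_e$ lies in $A$. This has probability at least $2/3-0.01>0.65$.

Given $x'$, $y$ and the output on $x'$, the configuration $x$ is still a uniform extension of $y$. At most $\nu h$ extensions use any fixed port of $e$. Hence the output on $x'$ lies in $A$ with probability at most $2/f\le0.01$. ∎

**Lemma 13.** *Condition (3) holds in each of the following cases:*

- *(a) for $(y,x)$, with $\beta=\sqrt{2/(\nu f)}+\sqrt{2/(\nu h)}$ and $\gamma=0$;*
- *(b) for $(y,x)$, with $\beta=\sqrt{2/(\nu f)}$ and $\gamma=\sqrt2/(\nu\sqrt h)$;*
- *(c) for $(x,x')$, with $\beta=0$ and $\gamma=2\sqrt2\,(1/\sqrt f+1/\sqrt h)/\nu$.*

*Proof.* Fix a set $P$ of $s$ ports. Let $H$ be the set of edges of the base graph that have a port in $P$, so that $|H|\le s$. Let $s_e$ be the number of lower edges at $e$ that lie in $H$. The networks $x$ and $y$ can differ on $P$ only if $\ell\in H$ or $u\in H$.

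Given $x$, the element $e$ is uniform, and different crossings use different edges. Therefore
$$\mathbf E[s_e\mid x]\le\frac s\nu,\qquad\Pr[\ell\in H\mid x]\le\frac s\nu,\qquad\Pr[u\in H\mid x]\le\min\Big\{1,\frac s\nu\Big\}. \tag{5}$$
Among the at least $\nu fh/2$ extensions of $y$, at most $s_e\nu h$ have $\ell\in H$, and at most $fs$ have $u\in H$. Therefore
$$\Pr[\ell\in H\mid y]\le\frac{2s_e}f,\qquad\Pr[u\in H\mid y]\le\frac{2s}{\nu h}. \tag{6}$$

By scaling, we may assume that both second moments in (3) equal $1$. If $\ell\in H$, then $s_e\ge1$. So we can apply Cauchy–Schwarz with weight $s_e$ and obtain
$$\mathbf E[\mathbf 1_{\ell\in H}\,\varphi(y)\chi(x)]\le\sqrt{\mathbf E\Big[\frac{\mathbf 1_{\ell\in H}}{s_e}\varphi(y)^2\Big]\,\mathbf E\big[s_e\chi(x)^2\big]}\le\sqrt{\frac2f\cdot\frac s\nu},$$
where the quotient is read as zero if $\ell\notin H$. For the upper edge, we obtain
$$\mathbf E[\mathbf 1_{u\in H}\,\varphi(y)\chi(x)]\le\sqrt{\mathbf E[\mathbf 1_{u\in H}\varphi(y)^2]\,\mathbf E[\mathbf 1_{u\in H}\chi(x)^2]}\le\sqrt{\frac{2s}{\nu h}\cdot\min\Big\{1,\frac s\nu\Big\}}.$$
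We add the two bounds. Replacing the minimum by $1$ gives (a), and replacing it by $s/\nu$ gives (b).

For (c), if $x$ and $x'$ differ on $P$, then at least one of them differs from $y$ on $P$. By symmetry, it suffices to bound the contribution of $x$ and to double the result. The bounds (6) remain valid if we also condition on $x'$. Moreover, $e$ is uniform given $x'$. Averaging over $e$ yields
$$\Pr[\ell\in H\mid x']\le\frac{2s}{\nu f},\qquad\Pr[u\in H\mid x']\le\frac{2s}{\nu h}.$$
Together with (5) and Cauchy–Schwarz, this gives
$$\mathbf E\big[(\mathbf 1_{\ell\in H}+\mathbf 1_{u\in H})\,\varphi(x)\chi(x')\big]\le\sqrt{\frac s\nu\cdot\frac{2s}{\nu f}}+\sqrt{\frac s\nu\cdot\frac{2s}{\nu h}}.$$
Doubling proves (c). ∎

*Proof of Theorem 2.* Lemmas 10, 12 and 13, together with $\nu\ge N/8$, give the following bounds for all admissible $f$ and $h$:
$$M=\Omega\big(N\min\{f,h\}/T\big), \tag{7}$$
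$$M=\Omega\big(N\min\{f/T,\sqrt h\}\big), \tag{8}$$
and, for witnessed solutions,
$$M=\Omega\big(N\sqrt{\min\{f,h\}}\big). \tag{9}$$

First take $f=h=\lfloor\sqrt B\rfloor$. Then (7) gives $M=\Omega(N\sqrt{\Delta/\alpha}/T)$ for every $T\ge1$, and (9) gives $M=\Omega(N(\Delta/\alpha)^{1/4})$. This proves (ii) and the first term of (i).

For the second term of (i), take
$$h=\max\big\{200,\lfloor(B/T)^{2/3}\rfloor\big\}\qquad\text{and}\qquad f=\lfloor B/h\rfloor.$$
Since $B\ge200^3$, we have $h\le B^{2/3}$, and hence $f\ge200$. Since $T\le\Delta/\alpha=O(B)$, we have $h=\Theta((B/T)^{2/3})$. So both $f/T$ and $\sqrt h$ are $\Theta((B/T)^{1/3})$, and (8) gives $M=\Omega(N(\Delta/(\alpha T))^{1/3})$. ∎

To compare the two theorems, let $\alpha$ be polylogarithmic in $N$ and at least a sufficiently large multiple of $\log\Delta$. By Markov's inequality, the algorithms of Theorem 1 are $\alpha$-approximation algorithms. For a suitable constant $c$, they finish within $T\ge\log^cN$ rounds when run with parameter $T/\log^cN$. This changes their message bounds only by polylogarithmic factors. Hence, for $\log^cN\le T\le\Delta/\alpha$, the upper and lower bounds agree up to polylogarithmic factors, both for covers and for witnessed covers.

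## 5 Conclusion and Future Work

We determined the trade-off between rounds and messages for logarithmic approximations of SetCover and DominatingSet in quantum $KT_0$ networks, up to polylogarithmic factors. Any polynomial saving over the $\tilde O(N\sqrt\Delta)$ messages of Götte et al. requires polynomially many rounds. With $\tilde O(\Delta)$ rounds, a near-linear number of messages suffices. Witnessed covers need $\tilde\Omega(N\Delta^{1/4})$ messages however long the algorithm runs.

Theorem 2 also applies to polynomial approximation ratios, but we have not shown that it is tight there. Its proof relies on hiding the endpoints of ports, so the quantum trade-off for nodes that know their neighbors' identifiers remains open.
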